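# Extinction of all solutions for some parabolic systems with non-diagonalizable diffusion matrix and time-dependent coupling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the system $y_t-Dy_{xx}+A(t,x)y=0$ on an interval, with Dirichlet conditions and a constant matrix $D$ whose eigenvalues are real and positive. Suppose that $D$ has at least two Jordan blocks of size at least three. For each $T>0$ we construct a coupling $A$, smooth in $x$ and Hölder continuous of every order less than one in $t$, for which *every* solution vanishes at time $T$. The system is then null controllable without any control. The size three is optimal: backward uniqueness holds for all bounded couplings if and only if every Jordan block has size at most two, and in that case null controllability implies approximate controllability. The construction applies the moment method to the coupling coefficients instead of the control.

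## 1. Introduction and main results

Fix $T>0$ and an open interval $\omega\subset(0,\pi)$, and put $Q_T=(0,T)\times(0,\pi)$. We write $M^\star$ for the transpose of $M$ and $e_i$ for the canonical basis vectors. The upper triangular Jordan block of size $n$ with eigenvalue $d$ is $J_n(d)=dI+N$.

We are concerned with the systems

$$
y_t-Dy_{xx}+Ay=B1_\omega v\ \text{ in }Q_T,\qquad y(\cdot,0)=y(\cdot,\pi)=0,\qquad y(0,\cdot)=y^0, \tag{1.1}
$$

$$
z_t-Dz_{xx}+Az=0\ \text{ in }Q_T,\qquad z(\cdot,0)=Bv,\quad z(\cdot,\pi)=0,\qquad z(0,\cdot)=z^0. \tag{1.2}
$$

Here $A\in L^\infty(Q_T;\mathcal L(\mathbb R^n))$, $B\in\mathcal L(\mathbb R^m;\mathbb R^n)$, and $v$ is a square integrable control. Throughout the paper,

$$
D\in\mathcal L(\mathbb R^n)\text{ is constant, and its eigenvalues are real and positive.} \tag{H}
$$

A linear change of unknown makes $D$ positive definite. Hence (1.1) is well posed in $L^2(0,\pi;\mathbb R^n)$, and (1.2) is well posed by transposition in $H^{-1}(0,\pi;\mathbb R^n)$. We denote by $\mathcal R_A(t,s)$ the evolution operator of (1.1) with $v=0$. It is uniformly bounded and strongly continuous for $0\le s\le t\le T$.

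Either system is *null controllable* at time $T$ if every initial state can be steered to zero at that time. It is *approximately controllable* if the states reachable from each initial state are dense. We recall what is known.

**Constant couplings.** Lissy and Zuazua [13] characterized the controllability of (1.1) by a Kalman rank condition at each frequency; see [4] for measurable control sets. Duprez, González-Burgos and Souza [5] studied (1.2) with

$$
D=J_n(d),\qquad A=\alpha\,e_ne_1^\star,\qquad B=e_n.
$$

Except when $n\ge4$ is even and $\alpha>0$, they proved that a single spectral condition characterizes both null and approximate controllability. Their analysis rests on the fact that the corner coefficient $\alpha$ splits the eigenvalue $dk^2$ into the $n$ eigenvalues

$$
dk^2+|\alpha|^{1/n}k^{2-2/n}\zeta,\qquad \zeta^n=\operatorname{sign}\alpha. \tag{1.3}
$$

**Variable couplings.** If $\operatorname{rank}B=n$ and the Jordan blocks have size at most four, (1.1) is null and approximately controllable for every bounded $A$ [8]. An example in [5] shows that, for $A=A(x)$ and one control, the answer can depend on $\omega$. For smooth coefficients depending only on $t$, a sufficient rank condition is given in [1].

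In the autonomous case, necessary conditions for null controllability are usually obtained from the implication "null controllable $\Rightarrow$ approximately controllable". This implication comes from backward uniqueness for the adjoint system.

**Fast decay and extinction.** Following Pliś [15], Miller [14] constructed one solution that vanishes in finite time, for an equation with Hölder continuous leading coefficients. Kostianko and Zelik [11], building on the abstract example in [6], constructed a time-periodic system with first-order terms on the circle whose solutions all decay superexponentially, like $e^{-ct^3}$. Its period map is quasinilpotent, but injective.

We show that, when the coupling depends on $(t,x)$, the splitting (1.3) can be used to make the evolution operator *equal to zero*. We know of no published example of this kind.

**Theorem 1.1.** *Assume (H), and assume that $D$ has at least two Jordan blocks of size at least three. For every $T>0$ there is a coupling $A(t,x)=A_0(t)+A_1(t,x)$, with*

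$$
A_0\in\bigcap_{0<\gamma<1}C^{0,\gamma}([0,T];\mathcal L(\mathbb R^n)),\qquad A_1\in C^\infty(\overline{Q_T};\mathcal L(\mathbb R^n)),
$$

*which vanishes at $t=0$ and $t=T$ and satisfies $\mathcal R_A(T,0)=0$.*

The smallest example has six equations, with $D=\operatorname{diag}(J_3(1),J_3(1))$. Extending $A$ periodically in time gives a system whose period map is zero.

The second result shows that three is the exact block size at which backward uniqueness is lost.

**Theorem 1.2.** *Assume (H).*

*a) If all Jordan blocks of $D$ have size at most two, then $\mathcal R_A(T,0)$ is injective and has dense range for every bounded $A$.*

*b) If $D$ has a Jordan block of size at least three, then for every $\varepsilon>0$ there is a continuous $A$ with $\|A\|_\infty\le\varepsilon$ such that $\mathcal R_A(T,0)$ is not injective.*

For the matrix $J_n(d)$ of [5], backward uniqueness for all bounded couplings therefore holds exactly when $n\le2$. The consequences for control are as follows.

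**Corollary 1.1.** *Assume (H).*

*a) If all Jordan blocks of $D$ have size at most two, then for all bounded $A$ and all $B$, null controllability of (1.1) or (1.2) at time $T$ implies its approximate controllability at time $T$.*

*b) If $D$ has at least two Jordan blocks of size at least three, there is a coupling with the regularity in Theorem 1.1 for which (1.1) and (1.2) are null controllable at time $T$, with $v=0$, for every $B$ and $\omega$. For $B=0$ they are not approximately controllable.*

**Remark 1.1.** For the matrices in b), no condition on $B$ or $\omega$ is necessary for null controllability once $A$ may depend on $(t,x)$. Dependence on both variables is needed. If $A=A(x)$ the semigroup is analytic, and if $A=A(t)$ the Fourier modes decouple. In both cases $\mathcal R_A(T,0)$ is injective.

**Remark 1.2.** We do not decide whether $\mathcal R_A(T,0)$ can vanish when $D$ has exactly one block of size at least three, nor whether $A_0$ can be taken Lipschitz.

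**Remark 1.3.** The proof of Theorem 1.1 uses a block of size three to move all Fourier modes of another component to infinite frequency in finite time. The exponent $4/3$ in (1.3) enters twice:

- Since $\sum k^{-4/3}<\infty$, a moment problem produces couplings whose net effect is confined to one pair of modes.
- Since $k^{4/3}$ dominates the spectral gap, very small couplings suffice.

Several ideas are borrowed. Shifting Fourier modes by a time-dependent coupling comes from [15, 14, 6, 11]. Lemma 2.2 is a variant of the moment method [7] with a multiplier of Ingham type [10]. The four-step identity in Lemma 3.2 is the commutator relation for elementary matrices, used as in [3] to restore an auxiliary variable of unknown value. Theorem 1.2 a) reduces to the Dirichlet quotient argument [2, 12], and Theorem 1.2 b) follows the classical Pliś–Cohen scheme [9, Section 13.6].

Section 2 contains the spectral lemma and solves the moment problem. Theorem 1.1 is proved in Section 3. Theorem 1.2 and Corollary 1.1 are proved in Section 4.

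## 2. Preliminaries

In Sections 2 and 3 we fix $d,\delta>0$, which may be equal, and set $J=J_3(d)$ and $E=e_3e_1^\star$. The positive constants $C,c$ depend only on $d$ and $\delta$. The constants $C_r$ may also depend on $r$.

The construction takes place in the system

$$
\begin{cases}
w_t-Jw_{xx}+\alpha(t)Ew=b_1(t,x)\,u,\\
u_t-\delta u_{xx}=b_2(t,x)\cdot w,
\end{cases} \tag{2.1}
$$

with Dirichlet conditions. The unknown $u$ is scalar, and $w,b_1,b_2$ take values in $\mathbb R^3$.

### 2.1. Spectral analysis

For $\beta>0$ and $k\ge1$, put

$$
\sigma_k=\beta k^{4/3},\qquad S_k=\operatorname{diag}\big(1,\ k^2/\sigma_k,\ k^4/\sigma_k^2\big).
$$

When $\alpha=\beta^3\chi$, the $k$-th sine coefficient of $w$ is governed by the matrix

$$
M_k(\chi):=k^2J+\beta^3\chi E=dk^2I+\sigma_kS_k^{-1}(N+\chi E)S_k. \tag{2.2}
$$

The matrices $P_\pm=N\pm E$ are orthogonal, with characteristic polynomials $z^3\mp1$. Thus $P_+$ is a rotation of angle $2\pi/3$ on a plane $\Pi_+$, and $P_-$ is a rotation of angle $\pi/3$ on a plane $\Pi_-$.

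Let $0<\eta\le\Delta$. We define two *profiles* $\chi$, one for each value $\Delta'\in\{\Delta,\Delta+\eta\}$. Take consecutive closed intervals $I_1,I_2,I_3$ of lengths $\Delta,\Delta',\Delta$. Separate them from each other, and from the ends of a surrounding interval $I$, by gaps of length $\eta$. Then $|I|\le8\Delta$.

The profile is smooth, has compact support in the interior of $I$, and equals $1,-1,1$ on $I_1,I_2,I_3$ respectively. We require $|\chi|\le1$ and $|\chi'|\le3/\eta$. On each gap we use the same function, up to translation, for both profiles. Set

$$
s_1=\min I_1+\tfrac\Delta4,\quad s_2=\min I_2+\tfrac\Delta4,\quad s_3=\max I_2-\tfrac\Delta4,\quad s_4=\max I_3-\tfrac\Delta4.
$$

The four *windows* $[s_i-\Delta/4,s_i+\Delta/4]$ have disjoint interiors, and $\chi$ is constant on each of them.

**Lemma 2.1.** *Let $0<\sigma\le1/\eta$. For at least one of the two profiles there are solutions of*

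$$
\varphi'=-\sigma(N+\chi E)\varphi,\qquad \psi'=\sigma(N+\chi E)^\star\psi
$$

*such that $\varphi\cdot\psi\equiv1$ and*

$$
|\varphi(s_1)|+|\psi(s_2)|+|\varphi(s_3)|+|\psi(s_4)|\le C(\sigma\eta)^{-1/2}e^{-\sigma\Delta/8}. \tag{2.3}
$$

*Proof.* Since $\|N+\chi E\|\le1$, the norm of a solution changes by a factor at most $e$ across a gap.

The flow across the gap between $I_1$ and $I_2$ maps $\Pi_+$ onto a plane, and any two planes through the origin of $\mathbb R^3$ share a line. Hence there is a solution $\varphi$ that lies in $\Pi_+$ on $I_1$, lies in $\Pi_-$ on $I_2$, and satisfies $|\varphi(\min I_2)|=1$. Its norm grows at the exponential rate $\sigma/2$ on $I_1$ and decays at the same rate on $I_2$.

In the same way, there is a solution $\psi$ that lies in $\Pi_-$ on $I_2$, lies in $\Pi_+$ on $I_3$, and satisfies $|\psi(\max I_2)|=1$. Its norm grows at rate $\sigma/2$ on $I_2$ and decays at that rate on $I_3$. Each of the four norms in (2.3) is therefore at most $e^{1-3\sigma\Delta/8}$.

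The unit vectors $\varphi(\min I_2)$ and $\psi(\max I_2)$ can be chosen independently of $\Delta'$. On $I_2$, the vector $\varphi$ turns in $\Pi_-$ with angular speed $\sqrt3\sigma/2$. Evaluating the constant $\varphi\cdot\psi$ at $\max I_2$ gives

$$
\varphi\cdot\psi=e^{-\sigma\Delta'/2}\cos\big(\phi_0+\tfrac{\sqrt3}{2}\sigma\Delta'\big),
$$

with $\phi_0$ independent of $\Delta'$. The two possible phases differ by $\sqrt3\sigma\eta/2<\pi/2$, so one of the cosines has modulus at least $\sin(\sqrt3\sigma\eta/4)$. For that profile, $|\varphi\cdot\psi|\ge c\,\sigma\eta\,e^{-\sigma\Delta/2}$. Divide both solutions by $|\varphi\cdot\psi|^{1/2}$, and change the sign of $\psi$ if necessary. ∎

### 2.2. Functions with prescribed vanishing moments

For $f\in C_c^\infty(\mathbb R)$ we write $F(z)=\int f(t)e^{tz}\,dt$. The same formula defines $F$ on matrices.

**Lemma 2.2.** *Let $\mathcal Z$ be a countable family of complex numbers, invariant under conjugation with multiplicities. Let $R>0$, and suppose that*

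$$
\nu=\#\{\Lambda\in\mathcal Z:|\Lambda|<R\}<\infty,\qquad \Sigma=\sum_{|\Lambda|\ge R}\frac1{|\Lambda|}<\infty.
$$

*Put $\tau=6\Sigma+(\nu+1)/R$. There is a real smooth function $f$, supported in $[-\tau,\tau]$, such that $F=0$ on $\mathcal Z$, $\|f^{(r)}\|_\infty\le C_rR^{r+1}$ for all $r\geq0$, and*

$$
|F(z)|\ge\frac12e^{-R\Sigma}\prod_{|\Lambda|<R}\frac{|z-\Lambda|}{4R}\qquad\text{for }|z|\le R/4. \tag{2.4}
$$

*Proof.* Fix $f_0\in C_c^\infty(-1,1)$ with $f_0\ge0$ and $\int f_0=1$, and let $F_0$ be its transform. With $H(z)=\sinh z/z$, define

$$
F(z)=F_0\Big(\frac zR\Big)\prod_{|\Lambda|<R}\Big[\frac{z-\Lambda}{2R}H\Big(\frac zR\Big)\Big]\prod_{|\Lambda|\ge R}\Big[\Big(1-\frac{z^2}{\Lambda^2}\Big)H\Big(\frac{2z}{|\Lambda|}\Big)^2\Big].
$$

This function is entire, is real on $\mathbb R$, and vanishes on $\mathcal Z$. Each bracket in the second product is bounded by $e^{6|z|/|\Lambda|}$. Hence $F$ has exponential type at most $\tau$.

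On the imaginary axis every bracket has modulus at most one. For the first product this follows from $|H(is)|\le\min(1,1/|s|)$. For the second it follows from

$$
(1+s^2)\Big(\frac{\sin2s}{2s}\Big)^2=\cos^2s\,\frac{\sin^2s}{s^2}+\cos^2s\,\sin^2s\le1.
$$

Thus $|F(i\xi)|\le|F_0(i\xi/R)|$ for real $\xi$. The Paley–Wiener theorem and Fourier inversion give $f$, its support, and the bounds on its derivatives.

Now let $|z|\le R/4$. We have $|F_0(z/R)-1|\le e^{1/4}-1<1/2$. Also $|H(s)-1|\le|s|^2/5$ for $|s|\le1$, so $|H(z/R)|\ge1/2$. With $s=|z|/|\Lambda|\le1/4$, a bracket in the second product has modulus at least

$$
(1-s^2)^3\ge e^{-4s^2}\ge e^{-R/|\Lambda|}.
$$

This proves (2.4). ∎

### 2.3. The exponents of the moment problem

A *level* consists of an integer $j\ge0$, the frequency $K=2^j$, a divisor $\ell$ of $K$, and a length $\Delta>0$. We call it *calibrated* if

$$
j\ge j_0,\qquad \ell\text{ is the power of two in }[j^4,2j^4),\qquad \Delta=j^2/K. \tag{2.5}
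$$

Here $j_0$ is a large integer depending only on $d$ and $\delta$.

Put $k(a)=\lceil a\sqrt{\delta/d}\,\rceil$, and define

$$
\mathcal P=\big\{(k(a),a),\ (k(a),a+\ell)\ :\ a\in\mathbb N,\ K\le a<4K\big\}.
$$

This set has at most $6K$ elements. Each $(k,a)\in\mathcal P$ satisfies

$$
cK\le k\le CK,\qquad K\le a<5K,\qquad |dk^2-\delta a^2|\le CK\ell. \tag{2.6}
$$

Given such a pair, set $\mu=k+a$. For $\kappa\in\mathbb Z\setminus\{0\}$ and $\zeta^6=1$, define

$$
\Lambda_{\kappa,\zeta}=p(\kappa)+\beta|\kappa|^{4/3}\zeta,\qquad p(\kappa)=d\kappa^2-\delta(\mu-\kappa)^2. \tag{2.7}
$$

**Proposition 2.1.** *At every level there is $\beta>0$ with the following property. For each $(k,a)\in\mathcal P$ there is a real smooth $f$, supported in $[-\Delta/4,\Delta/4]$, such that for all $\zeta$*

$$
F(\Lambda_{\kappa,\zeta})=0\quad(\kappa\ne k),\qquad F(\Lambda_{k,\zeta})\ne0. \tag{2.8}
$$

*At a calibrated level one can also require*

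$$
j^5K^{-1/3}\le\beta\le2j^5K^{-1/3},\qquad |F(\Lambda_{k,\zeta})|\ge e^{-Cj^6},\qquad \|f^{(r)}\|_\infty\le C_rK^{2r+2}. \tag{2.9}
$$

*Proof.* We apply Lemma 2.2 to $\mathcal Z=(\Lambda_{\kappa,\zeta})_{\kappa\ne k,\ \zeta^6=1}$.

**Step 1: separation.** For $\kappa\ne k$, the difference $\Lambda_{\kappa,\zeta}-\Lambda_{k,\zeta'}$ is affine in $\beta$. There are three cases.

- If $|\kappa|\ne k$, its slope has modulus at least $\big||\kappa|^{4/3}-k^{4/3}\big|\ge\big||\kappa|-k\big|^{4/3}$.
- If $\kappa=-k$ and $\zeta\ne\zeta'$, its slope has modulus at least one.
- If $\kappa=-k$ and $\zeta=\zeta'$, it equals $-4\delta\mu k$.

Hence all these differences are nonzero, for all pairs in $\mathcal P$, outside a countable set of $\beta$.

At a calibrated level, the set of $\beta$ for which some difference has modulus less than $K^{-2}$ has measure at most

$$
C\,\#\mathcal P\,K^{-2}\sum_{i\ge1}i^{-4/3}\le C/K.
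$$

We can therefore choose $\beta$ in the interval of (2.9) so that, for all pairs,

$$
|\Lambda_{\kappa,\zeta}-\Lambda_{k,\zeta'}|\ge K^{-2}\qquad(\kappa\ne k). \tag{2.10}
$$

**Step 2: an arbitrary level.** The polynomial $p$ has degree one or two. In either case $|\Lambda_{\kappa,\zeta}|\ge\frac12\beta|\kappa|^{4/3}$ for large $|\kappa|$. Thus $\Sigma\to0$ and $\nu/R\to0$ as $R\to\infty$. Lemma 2.2 with $R$ large gives (2.8) and the required support.

From now on the level is calibrated. In particular $\beta\le1$.

**Step 3: counting.** We claim that

$$
\#\{(\kappa,\zeta):|\Lambda_{\kappa,\zeta}|\le\rho\}\le C\rho/K\qquad\text{for }\rho\ge Kj^5. \tag{2.11}
$$

*Case A: $d\ne\delta$.* Here $p(\kappa)=(d-\delta)(\kappa-x_+\mu)(\kappa-x_-\mu)$, where $x_\pm=\sqrt\delta/(\sqrt\delta\pm\sqrt d)$. Consequently

$$
|p(\kappa)|\ge cK\operatorname{dist}(\kappa,\{x_+\mu,x_-\mu\}).
$$

For $|\kappa|\ge C'K$, with $C'$ large, we have $|p(\kappa)|\ge2\beta|\kappa|^{4/3}$. For $|\kappa|<C'K$, we have $\beta|\kappa|^{4/3}\le C\rho$. So $|\Lambda_{\kappa,\zeta}|\le\rho$ implies $|p(\kappa)|\le C\rho$, and (2.11) follows.

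*Case B: $d=\delta$.* Here $p(\kappa)=d\mu(2\kappa-\mu)$. If $\zeta$ is not real, then $|\Lambda_{\kappa,\zeta}|\ge\frac{\sqrt3}2|p(\kappa)|$, which suffices.

If $\zeta=\pm1$, regard $\Lambda_{\kappa,\zeta}$ as a real function of $\kappa\in\mathbb R$.

- Where $\beta|\kappa|^{1/3}\le d\mu$, its derivative is at least $2d\mu/3$.
- On each of the two half-lines where $\beta|\kappa|^{1/3}\ge7d\mu/4$, its derivative has modulus at least $d\mu/3$.
- On the remaining set, $|\kappa|\ge(d\mu)^3\ge8\mu$, and so $|\Lambda_{\kappa,\zeta}|\ge\frac14d\mu|\kappa|-d\mu^2\ge d\mu|\kappa|/8$.

Each region contains at most $C(1+\rho/\mu)$ integers with $|\Lambda_{\kappa,\zeta}|\le\rho$. This proves (2.11).

**Step 4: conclusion.** By (2.6), we can take $R=C_1Kj^5$, with $C_1\ge1$ depending only on $d$ and $\delta$, so that $|\Lambda_{k,\zeta}|\le R/4$. Then $\nu\le Cj^5$ by (2.11).

Order by modulus the exponents with $|\Lambda_{\kappa,\zeta}|\ge R$ and $|\kappa|\le K^7$. There are at most $12K^7$ of them, and by (2.11) the $i$-th has modulus at least $ciK$. They contribute at most $Cj/K$ to $\Sigma$.

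For $|\kappa|>K^7$ we have $|\Lambda_{\kappa,\zeta}|\ge\frac12\beta|\kappa|^{4/3}$. In Case A this was seen above. In Case B it follows from $|p(\kappa)|\le CK|\kappa|$ and $\beta|\kappa|^{1/3}\ge K^2$. These exponents contribute at most $CK^{-2}$.

Hence $\Sigma\le Cj/K$ and $\tau\le Cj/K\le\Delta/4$. Finally, (2.4) and (2.10) give

$$
|F(\Lambda_{k,\zeta})|\ge\tfrac12e^{-Cj^6}(4RK^2)^{-Cj^5}\ge e^{-C'j^6}.
$$

The bounds on the derivatives follow from $R\le K^2$. ∎

## 3. Extinction of all solutions

We first exchange information between one mode of $u$ and one mode of $w$. We then use such exchanges to shift finitely many modes of $u$, and finally concatenate infinitely many shifts.

### 3.1. Couplings that act on one pair of modes

Fix a level and the number $\beta$ of Proposition 2.1, and let $\alpha=\beta^3\chi(t)$. Let $\Psi_k$ solve

$$
\Psi_k'=-\sigma_k(N+\chi E)\Psi_k,\qquad \Psi_k(0)=I,
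$$

and put $\Phi_k(t)=e^{-dk^2t}S_k^{-1}\Psi_k(t)$. Expand a solution of (2.1) as $w=\sum w_k\sin kx$ and $u=\sum u_k\sin kx$. Define $W_k$ and $U_k$ by

$$
w_k=\Phi_kW_k,\qquad u_k=e^{-\delta k^2t}U_k.
$$

By (2.2), all the $W_k$ are constant while $b_1=0$. All the $U_k$ are constant while $b_2=0$.

Let $(k,a)\in\mathcal P$, with the associated $\mu$ and $f$. Suppose that $\chi$ is constant and equal to $\pm1$ on the window $[s-\Delta/4,s+\Delta/4]$. For $\kappa\ne0$, the matrix

$$
L_\kappa=M_{|\kappa|}(\pm1)-\delta(\mu-\kappa)^2I
$$

is diagonalizable, with eigenvalues among the $\Lambda_{\kappa,\zeta}$. By (2.8), $F(L_\kappa)=0$ for $\kappa\ne k$, and $G:=F(L_k)$ is invertible.

**Lemma 3.1.** *Let $X\in\mathbb R^3$.*

*a) On the window take $b_2=0$ and $b_1=-2\cos(\mu x)f(t-s)\,g$, where*

$$
g=e^{(\delta a^2-dk^2)s}\,G^{-1}S_k^{-1}\Psi_k(s)X.
$$

*Between the two ends of the window, the only change is $W_k\mapsto W_k+U_aX$.*

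*b) On the window take $b_1=0$ and $b_2=-2\cos(\mu x)f(s-t)\,h$, where*

$$
h^\star=e^{(dk^2-\delta a^2)s}\,X^\star\Psi_k(s)^{-1}S_kG^{-1}.
$$

*Between the two ends of the window, the only change is $U_a\mapsto U_a+X\cdot W_k$.*

*If several couplings of the same type are added, their increments add.*

*Proof.* Extend the sine coefficients to odd sequences on $\mathbb Z$. For $\kappa\ge1$, the $\kappa$-th sine coefficient of $-2\cos(\mu x)u$ is $u_{\mu-\kappa}-u_{\mu+\kappa}$.

In a), $u$ solves the free heat equation. On the window, $\Phi_\kappa(t)^{-1}=\Phi_\kappa(s)^{-1}e^{(t-s)M_\kappa(\pm1)}$. The increment of $W_\kappa$ is therefore

$$
\Phi_\kappa(s)^{-1}\big[u_{\mu-\kappa}(s)F(L_\kappa)-u_{\mu+\kappa}(s)F(L_{-\kappa})\big]g.
$$

It vanishes unless $\kappa=k$. For $\kappa=k$ it equals $u_a(s)\Phi_k(s)^{-1}Gg=U_aX$.

In b), $w$ evolves freely. For $q\ge1$ the increment of $U_q$ is

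$$
e^{\delta q^2s}\,h^\star\big[F(L_{\mu-q})w_{\mu-q}(s)-F(L_{\mu+q})w_{\mu+q}(s)\big],
$$

where the first term is absent if $q=\mu$. It vanishes unless $\mu-q=k$, that is, unless $q=a$. For $q=a$ it equals $X\cdot W_k$.

In each case the increment is linear in the coupling, which gives the last assertion. ∎

At a calibrated level we have $\|S_k^{\pm1}\|\le CK^2$. The matrix $S_kGS_k^{-1}$ is normal, so its inverse has norm at most $e^{Cj^6}$ by (2.9). If $0\le s\le C\Delta$, then (2.5) and (2.6) give $|dk^2-\delta a^2|\,s\le Cj^6$. For such $s$ we obtain

$$
|g|\le e^{Cj^6}|\Psi_k(s)X|,\qquad |h|\le e^{Cj^6}|X^\star\Psi_k(s)^{-1}|. \tag{3.1}
$$

### 3.2. Shifting finitely many modes

In the state space of (2.1), let

$$
\mathcal W=L^2(0,\pi;\mathbb R^3)\times\{0\},\qquad \mathcal E_a=\mathbb R\,(0,\sin ax).
$$

**Lemma 3.2.** *Fix a level, and let $Z\subset[K,4K)$ be a set of integers with $Z\cap(Z+\ell)=\emptyset$. There are smooth $\alpha,b_1,b_2$, compactly supported in time in an open interval of length at most $C\Delta$, such that the evolution operator over this interval maps*

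- *$\mathcal W$ into $\mathcal W$;*
- *$\mathcal E_a$ into $\mathcal E_{a+\ell}$ for $a\in Z$;*
- *$\mathcal E_a$ into $\mathcal E_a$ for $a\notin Z\cup(Z+\ell)$.*

*At a calibrated level, for every $r\ge0$,*

$$
\|\alpha\|_\infty\le8j^{15}2^{-j},\qquad \|\alpha'\|_\infty\le Cj^{20},\qquad \|b_1\|_{C^r}+\|b_2\|_{C^r}\le C_re^{-cj^7}. \tag{3.2}
$$

*Proof.* Put the origin of time at the start of the interval. We shall perform the two operations

$$
U_{a+\ell}\mapsto U_{a+\ell}+U_a\quad(a\in Z),\qquad\text{then}\qquad U_a\mapsto U_a-U_{a+\ell}\quad(a\in Z), \tag{3.3}
$$

with no net change in any other variable. Together they send $(U_a,U_{a+\ell})=(1,0)$ to $(0,1)$, and they give the three mapping properties.

Take $\eta=\min(\Delta,1/\sigma_{k(4K)})$ and $q_0=\lceil\sqrt{d/\delta}\,\rceil$. The map $a\mapsto k(a)$ is injective on each residue class modulo $q_0$. Split $Z$ according to this class, and according to a choice of profile for which Lemma 2.1 holds with $\sigma=\sigma_{k(a)}$. This gives at most $2q_0$ subsets.

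For each operation in (3.3) we treat these subsets in turn, each during one copy of its profile. The total duration is at most $32q_0\Delta$.

Consider the first operation and one subset $Z'$. For $a\in Z'$, write $k=k(a)$, and let $\varphi,\psi$ be given by Lemma 2.1. The vectors

$$
X_a=\Psi_k(t)^{-1}\varphi(t),\qquad Y_a=\Psi_k(t)^\star\psi(t)
$$

are constant during this profile, and $X_a\cdot Y_a=1$. In the four windows, Lemma 3.1 lets us perform the following steps simultaneously for all $a\in Z'$:

$$
\begin{aligned}
&\text{at }s_1:\quad W_k\mapsto W_k+U_aX_a,\\
&\text{at }s_2:\quad U_{a+\ell}\mapsto U_{a+\ell}+Y_a\cdot W_k,\\
&\text{at }s_3:\quad W_k\mapsto W_k-U_aX_a,\\
&\text{at }s_4:\quad U_{a+\ell}\mapsto U_{a+\ell}-Y_a\cdot W_k.
\end{aligned}
$$

The indices $k(a)$ are distinct. No $U_a$ with $a\in Z'$ is modified, because $Z\cap(Z+\ell)=\emptyset$. Thus $W_k$ returns to its initial value, whatever that value was, and $U_{a+\ell}$ increases by $(Y_a\cdot X_a)U_a=U_a$.

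For the second operation, keep $k=k(a)$, exchange the roles of $U_a$ and $U_{a+\ell}$, and replace $Y_a$ by $-Y_a$.

It remains to prove (3.2). At a calibrated level, $\sigma_{k(a)}$ and $1/\eta$ are both comparable to $Kj^5$. The bounds on $\alpha$ follow from $|\alpha|\le\beta^3$ and $|\alpha'|\le3\beta^3/\eta$.

In the four windows, the last factors in (3.1) are $|\varphi(s_1)|$, $|\psi(s_2)|$, $|\varphi(s_3)|$ and $|\psi(s_4)|$. Since $\sigma_k\Delta\ge cj^7$, each is at most $Ce^{-cj^7}$ by (2.3). In each window the coupling has at most $3K$ terms, and $\mu\le CK$. By (2.9), its $C^r$ norm is at most

$$
C_rK^{3r+3}e^{Cj^6-cj^7}.
$$

This gives (3.2) after changing the constants. ∎

**Lemma 3.3.** *At every level there are smooth $\alpha,b_1,b_2$, compactly supported in time in an open interval of length at most $C_2\Delta K/\ell$, whose evolution operator $\mathcal S_j$ satisfies*

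$$
\mathcal S_j\mathcal W\subset\mathcal W,\qquad \mathcal S_j\mathcal E_a\subset\mathcal E_{a+K}\ \ (K\le a<3K),\qquad \mathcal S_j\mathcal E_a\subset\mathcal E_a\ \ (a\notin[K,4K)).
$$

*The constant $C_2$ depends only on $d$ and $\delta$. At a calibrated level, (3.2) holds and the length is at most $C_2j^{-2}$.*

*Proof.* Put $q=K/\ell$. Call the set of integers in $[p\ell,(p+1)\ell)$ the cell number $p$. Divide the modes in $[K,3K)$ into packets $i=1,\dots,2q$, where packet $i$ occupies cell $3q-i$.

We apply Lemma 3.2 in $3q-1$ rounds. Packet $i$ advances by one cell in each of the rounds $i,\dots,i+q-1$.

Just before a round $r$ in which it moves, packet $i$ is in cell $3q+r-2i$. If $i>1$, packet $i-1$ is then two cells ahead. So the packets stay in order, and each moves into a cell that contained no packet before the round. In each round the set $Z$ of moving modes therefore satisfies $Z\cap(Z+\ell)=\emptyset$, and the packets at rest lie outside $Z\cup(Z+\ell)$.

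All cells involved lie in $[K,4K)$, and each packet advances by $q\ell=K$ in total. At a calibrated level, $\Delta K/\ell\le j^{-2}$. ∎

### 3.3. Extinction of the scalar component

**Proposition 3.1.** *For every $T>0$ there are*

$$
\alpha\in\bigcap_{0<\gamma<1}C^{0,\gamma}(\mathbb R),\qquad b_1,b_2\in C^\infty(\mathbb R\times[0,\pi];\mathbb R^3),
$$

*vanishing for $t\notin(0,T)$, such that every solution of (2.1) satisfies $u(T)=0$. If $w(0)=0$, then also $w(T)=0$.*

*Proof.* Choose $j_1\ge j_0$ with $C_2\sum_{j\ge j_1}j^{-2}\le T/4$. For $j\ge j_1$, use the calibrated levels. For $j<j_1$, take $\ell=K$ and $\Delta$ so small that these levels last at most $T/4$ in total.

Let $T_j>0$ be the duration of $\mathcal S_j$. Free evolution preserves $\mathcal W$ and every $\mathcal E_a$. We may therefore lengthen $\mathcal S_0$ so that $\sum_{j\ge0}T_j=T/2$.

Put $t_j=\sum_{i>j}T_i$ for $j\ge-1$. Place one translate of the coefficients of $\mathcal S_j$ on $[t_j,t_{j-1}]$, and another on $[T-t_{j-1},T-t_j]$. The levels then occur in the order

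$$
\dots,\ 2,\ 1,\ 0,\ 0,\ 1,\ 2,\ \dots
$$

By (3.2), the series defining $b_1$ and $b_2$ converge in every $C^r$ norm. For $j\ge j_1$, the contribution of level $j$ to $\alpha$ has $C^{0,\gamma}$ norm at most $Cj^{20}2^{-(1-\gamma)j}$, which is summable. The coefficients thus have the stated regularity, and in particular they are bounded.

Let $\mathcal R$ be the evolution operator of (2.1). By strong continuity, $\mathcal R(T,0)$ is the strong limit of

$$
\mathcal R(T-t_j,t_j)=\mathcal S_j\cdots\mathcal S_1\mathcal S_0\,\mathcal S_0\mathcal S_1\cdots\mathcal S_j. \tag{3.4}
$$

Each product preserves the closed subspace $\mathcal W$, so $\mathcal R(T,0)$ does too.

Let $2^i\le a<2^{i+1}$ and $j\ge i$. We follow $\mathcal E_a$ through (3.4), from right to left.

1. The factors $\mathcal S_j,\dots,\mathcal S_{i+1}$ preserve it, because $a<2^{i+1}$.
2. The first $\mathcal S_i$ sends it into $\mathcal E_{a+2^i}$.
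3. The factors of index less than $i$ preserve $\mathcal E_{a+2^i}$, because $a+2^i\ge4\cdot2^{i-1}$.
4. For $p=i,\dots,j$, we have $2^p\le a+2^p<3\cdot2^p$. So the second $\mathcal S_p$ sends $\mathcal E_{a+2^p}$ into $\mathcal E_{a+2^{p+1}}$.

Thus $\mathcal R(T-t_j,t_j)(0,\sin ax)$ belongs to $\mathcal E_{a+2^{j+1}}$. These vectors are mutually orthogonal and converge strongly, so their limit is zero.

It follows that $\mathcal R(T,0)$ vanishes on $\{0\}\times L^2(0,\pi)$. Together with $\mathcal R(T,0)\mathcal W\subset\mathcal W$, this proves both assertions. ∎

### 3.4. Proof of Theorem 1.1

By (H), a real change of unknown puts $D$ in Jordan form. Number the blocks so that the first two have size at least three. When $A=0$, the equation of a component involves only that component and the next one in its block.

Divide $(0,T)$ into $n$ intervals. On each of them we annihilate one component $u$ by means of Proposition 3.1, using three other components as $w$. The only nonzero entries of $A$ on that interval are those prescribed by (2.1), where $d$ and $\delta$ are the eigenvalues of the blocks containing $w$ and $u$.

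*Components outside the first block.* Take for $w$ the last three components of the first block. Treat the other blocks one at a time, each from its last component to its first.

The components already annihilated solve a closed homogeneous system, so they remain zero. In particular, the component following $u$ is zero or absent. Hence $(w,u)$ solves (2.1), and $u$ vanishes at the end of the interval.

*Components of the first block.* Now take for $w$ the first three components of the second block. Treat the first block from its last component to its first.

The components already annihilated, other than $w$, again solve a closed homogeneous system and remain zero. So $(w,u)$ solves (2.1), and $w=0$ at the start of the interval. By Proposition 3.1, both $u$ and $w$ vanish at its end.

After the last interval all components are zero. The coupling does not depend on the initial state. Its entries $\alpha$ form $A_0$, and its entries $-b_1,-b_2$ form $A_1$. ∎

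## 4. Backward uniqueness and the size of the Jordan blocks

In both parts of Theorem 1.2 we may assume that $D$ is in Jordan form.

*Proof of Theorem 1.2, item a).* Let $L=-\partial_{xx}$ with Dirichlet conditions. Let $D_0$ be the diagonal part of $D$, and put $\mathcal L=D_0L$. This operator is positive and self-adjoint.

Given a solution $y$, define $\tilde y$ by applying $L^{-1/2}$ to the first component of each block of size two and leaving the other components unchanged. In such a block, the off-diagonal term $Ly_2$ becomes $L^{1/2}\tilde y_2$. Moreover $\|y\|\le\|L^{1/2}\tilde y\|$. Therefore

$$
\tilde y'+\mathcal L\tilde y=g,\qquad \|g\|\le C\|\mathcal L^{1/2}\tilde y\|,
$$

where $C$ now depends on $D$ and $\|A\|_\infty$.

Away from $t=0$ we have $\tilde y\in L^2_t(H^2\cap H_0^1)\cap H^1_t(L^2)$. As long as $\tilde y\ne0$, the quotient $\lambda=\|\mathcal L^{1/2}\tilde y\|^2/\|\tilde y\|^2$ satisfies

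$$
\lambda'=\frac{-2\|(\mathcal L-\lambda)\tilde y\|^2+2\big(g,(\mathcal L-\lambda)\tilde y\big)}{\|\tilde y\|^2}\le\frac{\|g\|^2}{2\|\tilde y\|^2}\le C\lambda.
$$

We also have $(\log\|\tilde y\|)'\ge-\lambda-C\sqrt\lambda$.

If $y^0\ne0$, start from a small positive time at which $\tilde y\ne0$. Then $\lambda$ stays bounded, so $\tilde y$ cannot reach zero. This proves injectivity. The same argument applies to the time-reversed adjoint system, since $D^\star$ is similar to $D$. Hence the range is dense. ∎

*Proof of Theorem 1.2, item b).* It suffices to treat $D=J=J_3(d)$. In general one uses the first three components of a block and sets all other components equal to zero.

For a smooth function $\theta(t)$, put

$$
Y_k[\theta]=e^{-dk^2t}\big(\theta,\ -k^{-2}\theta',\ k^{-4}\theta''\big)^\star\sin kx.
$$

Then $(\partial_t-J\partial_{xx})Y_k[\theta]=k^{-4}\theta'''e^{-dk^2t}\sin(kx)\,e_3$.

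Fix a smooth nonincreasing $\theta$ on $[0,1]$ that equals $1$ near $0$, equals $0$ near $1$, and is affine on a neighbourhood of $\theta^{-1}([1/4,3/4])$. Let $\tau_k=k^{-5/4}$ and $\theta_k(t)=\theta(t/\tau_k)$. On $[0,\tau_k]$, define

$$
y=Y_k[\theta_k]+Y_{k+1}[1-\theta_k],\qquad r=y_t-Jy_{xx},\qquad \rho=e^{-dk^2t}.
$$

Let $u$ be the first component of $y$. For $p,q\le3$,

$$
|\partial_t^p\partial_x^qu|\le Ck^{2p+q}\rho,\qquad |\partial_t^p\partial_x^qr|\le Ck^{2p+q-1/4}\rho. \tag{4.1}
$$

We shall correct $y$ so that its residual is divisible by $u$. Put $\Gamma=u_x^2+k^2u^2$. Since $k\tau_k\to0$, the triangle inequality applied to the vector $(u_x,ku)$ gives, uniformly on $[0,\tau_k]\times[0,\pi]$,

$$
\Gamma^{1/2}\ge k\rho\,\big(|2\theta_k-1|-o(1)\big).
$$

On the support of $r$ we have $|2\theta_k-1|\ge1/2$. So $\Gamma\ge k^2\rho^2/9$ there, for large $k$. The function $h=J^{-1}r/(2\Gamma)$, extended by zero, is therefore smooth. By (4.1),

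$$
|\partial_t^p\partial_x^qh|\le Ck^{2p+q-9/4}\rho^{-1}\qquad(2p+q\le2).
$$

Set $\hat y=y+u^2h$. It satisfies the Dirichlet conditions. Since $r-2u_x^2Jh=2k^2u^2Jh$, we get $\hat y_t-J\hat y_{xx}=ug$, where

$$
g=2k^2uJh+2u_th+uh_t-J(2u_{xx}h+4u_xh_x+uh_{xx}),\qquad |g|\le Ck^{-1/4}.
$$

Also $\hat y_1=u(1+uh_1)$, and $|uh_1|\le Ck^{-9/4}$. Hence $\hat y_t-J\hat y_{xx}+A\hat y=0$ with the smooth coupling

$$
A=-\frac{g\,e_1^\star}{1+uh_1},\qquad \|A\|_\infty\le Ck^{-1/4}.
$$

This coupling vanishes near both ends of $[0,\tau_k]$. It carries $e_1\sin kx$ to a multiple of $e_1\sin((k+1)x)$.

Concatenate these couplings for $k\ge k_0$, with $k_0$ so large that $T_*=\sum_{k\ge k_0}\tau_k\le T$ and $\|A\|_\infty\le\varepsilon$. Set $A=0$ for $t\ge T_*$. The resulting coupling is continuous.

At the successive junction times, the solution starting from $e_1\sin k_0x$ takes mutually orthogonal values. It is continuous in $L^2$, so it vanishes at $T_*$, and hence at $T$. ∎

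*Proof of Corollary 1.1.* a) Null controllability implies that the space of states reachable from zero contains the range of $\mathcal R_A(T,0)$. By Theorem 1.2 a), this range is dense in $L^2$, and therefore in $H^{-1}$. Approximate controllability follows by linearity.

b) Take $A=0$ on $(0,T/2)$ and apply Theorem 1.1 on $(T/2,T)$. With $v=0$, a solution with initial state in $L^2$ or $H^{-1}$ belongs to $L^2$ at time $T/2$, and so vanishes at time $T$. If $B=0$, zero is the only reachable state. ∎

## References

[1] K. Agbo Bidi, T. Liard, P. Lissy, *A Silverman–Meadows-type criterion for the null controllability of time-dependent coupled heat equations with non-diagonalizable diffusion matrices*, arXiv:2611.12336.

[2] S. Agmon, L. Nirenberg, *Lower bounds and uniqueness theorems for solutions of differential equations in a Hilbert space*, Comm. Pure Appl. Math. 20 (1967).

[3] M. Ben-Or, R. Cleve, *Computing algebraic formulas using a constant number of registers*, SIAM J. Comput. 21 (1992).

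[4] X. Chen, K. Le Balc'h, *Observability from measurable sets for strongly coupled parabolic systems*, arXiv:2610.31876.

[5] M. Duprez, M. González-Burgos, D. A. Souza, *Remarks on the controllability of parabolic systems with non-diagonalizable diffusion matrix*, arXiv preprint (2022).

[6] A. Eden, V. Kalantarov, S. Zelik, *Counterexamples to regularity of Mañé projections in the theory of attractors*, Russian Math. Surveys 68 (2013).

[7] H. O. Fattorini, D. L. Russell, *Exact controllability theorems for linear parabolic equations in one space dimension*, Arch. Rational Mech. Anal. 43 (1971).

[8] E. Fernández-Cara, M. González-Burgos, L. de Teresa, *Controllability of linear and semilinear non-diagonalizable parabolic systems*, ESAIM Control Optim. Calc. Var. 21 (2015), 1178–1204.

[9] L. Hörmander, *The Analysis of Linear Partial Differential Operators II*, Springer, 1983.

[10] A. E. Ingham, *A note on Fourier transforms*, J. London Math. Soc. 9 (1934).

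[11] A. Kostianko, S. Zelik, *Inertial manifolds for 1D reaction-diffusion-advection systems. Part II: periodic boundary conditions*, arXiv:1702.08559.

[12] J.-L. Lions, B. Malgrange, *Sur l'unicité rétrograde dans les problèmes mixtes paraboliques*, Math. Scand. 8 (1960).

[13] P. Lissy, E. Zuazua, *Internal observability for coupled systems of linear partial differential equations*, SIAM J. Control Optim. 57 (2019).

[14] K. Miller, *Nonunique continuation for uniformly parabolic and elliptic equations in self-adjoint divergence form with Hölder continuous coefficients*, Arch. Rational Mech. Anal. 54 (1974).

[15] A. Pliś, *On non-uniqueness in Cauchy problem for an elliptic second order differential equation*, Bull. Acad. Polon. Sci. 11 (1963).
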